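\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cO}{\mathcal O}
\newcommand{\Imm}{\operatorname{Imm}}
\newcommand{\wto}{\rightharpoonup}

\title{Existence of optimal shape graph registrations for Sobolev metrics of any order greater than one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the variational model of Sukurdeep, Bauer and Charon for registering weighted shape graphs, which combines a Sobolev path energy, a total variation penalty on weights and a varifold fidelity term. Their existence theorem concerns scale-invariant metrics of integer order at least two and rests on completeness. We prove that minimizers exist among paths of rectifiable shape graphs for every real order $r>1$, for both scale-invariant and constant-coefficient metrics, and that this fails for $r=1$. Completeness is replaced by a conservation law which prevents paths of bounded energy from creating fine zigzags. For $r>3/2$ we also solve the problem in its original class of immersed paths: for all scale-invariant metrics, and for the incomplete constant-coefficient metrics whenever the first-order term is sufficiently dominant. An example shows that constant-coefficient metrics do not always have immersed minimizers.
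\end{abstract}

\noindent\textbf{Key words.} elastic shape analysis, shape graphs, partial matching, fractional Sobolev metrics, varifolds, compensated compactness.

\smallskip
\noindent\textbf{AMS subject classifications.} 49J45, 49Q20, 58D10, 58B20

\section{Introduction}

Elastic shape analysis compares two curves through the least energy needed to deform one into the other, the energy being given by a reparametrization invariant Sobolev metric. For noisy or incomplete data the terminal constraint is often replaced by a penalty \cite{BBCM}, and kernel norms on varifolds \cite{CT,KCC} are a standard choice. Sukurdeep, Bauer and Charon \cite{SBC} extended this approach to shape graphs, which are finite unions of curves glued at their endpoints. They added an unknown weight function, so that parts of the source without a counterpart in the target can be erased. Their main theorem \cite[Section 4.3]{SBC} asserts that the resulting functional has a minimizer when the metric is scale invariant and of integer order $n\ge2$.

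These restrictions come from the use of metric completeness. On closed curves, completeness and the existence of minimizing geodesics are known for integer orders $n\geq 2$ \cite{BMMu,Br15,NPV,BMA}, and Bauer, Heslin and Maor \cite{BHM} extended them to all real orders $r>3/2$. They also showed that constant-coefficient metrics of order $r<3/2$ are incomplete. On open curves, Bauer, Maor and Michor \cite{BMM} proved completeness for scale-invariant metrics of integer order $n\ge2$. Constant-coefficient metrics on open curves are incomplete, since a curve can shrink to a point at finite cost \cite{BBCM,BMM}. For these metrics, minimizing geodesics are obtained in \cite{BMM} below a distance threshold depending on the lengths of the curves, and Gelman and Maor \cite{GM} have described the completion for real-valued curves. The computations in \cite{SBC} use precisely such an incomplete metric.

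At order one there is a separate theory of exact matching, set in the class of absolutely continuous curves with weakly increasing reparametrizations \cite{LRK,Br16,BCK}. It does not treat varifold penalties, and the conclusion of \cite{SBC} points out the lack of existence results at this order. The difficulty is that a varifold records tangent directions. Curves with finer and finer zigzags converge to a varifold which does not come from any curve, and a metric of order $r\le3/2$ gives no uniform control of the tangent.

\subsection*{Contributions of the article}
Our main result, Theorem~\ref{thm:main}, gives minimizers for every real order $r>1$, for scale-invariant and constant-coefficient metrics alike. The data need only be rectifiable, and no differentiability of the kernel is required. As in the first-order theory, the curves along a path are absolutely continuous and their speed may vanish. Theorem~\ref{thm:one} shows that the condition $r>1$ cannot be weakened to $r\ge1$.

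The proof rests on the observation that the derivative $p=\partial_\theta c$ and the speed $v=|p|$ solve the linear system $\partial_tp=wv$, $\partial_tv=w\cdot p$, where $w$ is the arc length derivative of the velocity. When $r>1$ this system survives weak limits. It conserves $v^2-|p|^2$, which measures the length hidden in zigzags, so none can appear. Propagating an oscillation defect from the initial time is a familiar idea in compressible fluid mechanics \cite{Lions}. The system generates Lorentz boosts, and the corresponding M\"obius action on unit tangents appears, for curves of fixed length, in the snake charmer problem \cite{HR}.

We then return to the immersed paths of \cite{SBC}, which make sense for $r>3/2$. Theorem~\ref{thm:SI} gives immersed minimizers for scale-invariant metrics in this whole range. Theorem~\ref{thm:CC} gives them for constant-coefficient metrics and arbitrary data, provided the first-order coefficient dominates the others by a factor depending on the data. Here we show that a branch about to collapse saves energy by buckling. The construction uses corrugations in the style of Nash and Kuiper \cite{Kuiper}, and its role is similar to that of Marchal's averaging argument against collisions in the $N$-body problem \cite{Marchal}. Proposition~\ref{prop:far} shows that some restriction is necessary.

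\subsection*{Paper structure}
Section~\ref{sec:metrics} defines the metrics and the paths. The matching problem and the main theorem are in Section~\ref{sec:main}. Section~\ref{sec:regular} deals with immersed minimizers and Section~\ref{sec:limits} with counterexamples. A technical lemma is proved in the appendix.

\section{Sobolev metrics on rectifiable curves and shape graphs}\label{sec:metrics}

Throughout, $I=[0,1]$, $d\geq2$, and $\|\cdot\|$ is the norm of $L^2(I)$. For an integer $b\ge0$ let $|w|_b=\|w^{(b)}\|$. For non-integer $b>0$ and $m=\lfloor b\rfloor$ let
\[
|w|_b^2=\iint_{I^2}\frac{|w^{(m)}(x)-w^{(m)}(y)|^2}{|x-y|^{1+2(b-m)}}\,dx\,dy .
\]
Then $\|w\|+|w|_b$ is an equivalent norm on $H^b=H^b(I)$, and $H^b\subset L^2$ is compact for $b>0$. If $\sigma:I\to I$ is absolutely continuous, nondecreasing and onto, then
\begin{equation}\label{eq:cov}
\int_0^\theta (g\circ\sigma)\,\sigma'=\int_0^{\sigma(\theta)}g\qquad\text{for all }g\in L^1(I).
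\end{equation}

\subsection{Metrics on curves}
Let $c:I\to\R^d$ be absolutely continuous, with derivative $p=\partial_\theta c$ and length $\ell=\int_I|p|>0$. Its normalized arc length is $\sigma(\theta)=\ell^{-1}\int_0^\theta|p|$. Its unit tangent is the function $T\in L^\infty(I,S^{d-1})$ determined by $p=(T\circ\sigma)|p|$. We consider vector fields $h=\hat h\circ\sigma$ with $\hat h\in H^r$ and put $w=\hat h'/\ell$, so that the arc length derivative of $h$ is $\partial_sh=w\circ\sigma$.

Fix $r\ge1$, a finite set of orders $\cO\subset\{0\}\cup[1,r]$ containing $0$, $1$ and $r$, and coefficients $a_i>0$ for $i\in\cO$. Define
\begin{equation}\label{eq:G}
G_c(h,h)=A_0(\ell)\|\hat h\|^2+\sum_{i\in\cO,\ i\ge1}A_i(\ell)\,|w|_{i-1}^2 ,
\end{equation}
with one of the following choices:
\[
\begin{array}{lll}
\text{constant coefficients:}& A_0=a_0\ell, & A_i=a_i\ell^{3-2i}\quad(i\ge1),\\
\text{scale invariant:}& A_0=a_0\ell^{-2}, & A_i=a_i\quad(i\ge1).
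\end{array}
\]
For $\cO=\{0,1,\dots,n\}$ these are the usual metrics $\sum a_i\int|\partial_s^ih|^2ds$ and $\sum a_i\ell^{2i-3}\int|\partial_s^ih|^2ds$.

\subsection{Paths of shape graphs}
Along a path of curves, $p,\ell,\sigma,T$ also depend on the time $t\in I$. Compositions are always taken in the space variable.

\begin{definition}\label{def:path}
A family $(c(t))_{t\in I}$ of absolutely continuous curves is an \emph{admissible path} if $p\in W^{1,1}(I,L^1(I,\R^d))$, the map $t\mapsto c(t,0)$ is locally absolutely continuous on $U=\{t:\ell(t)>0\}$, and there is $w\in L^2_{\rm loc}(U,H^{r-1})$ with
\begin{equation}\label{eq:p}
\partial_tp=(w\circ\sigma)\,|p|\qquad\text{a.e. on }U\times I .
\end{equation}
Then $\partial_tc=\hat h\circ\sigma$ with $\hat h(t,x)=\partial_tc(t,0)+\ell\int_0^xw$. The energy of the path is $E(c)=\int_UG_{c}(\partial_tc,\partial_tc)\,dt$.
\end{definition}

We choose representatives so that $p(\cdot,\theta)$ is absolutely continuous for a.e.\ $\theta$. For $t\notin U$, both $p$ and $\partial_tp$ vanish almost everywhere. On $U$, \eqref{eq:p} gives
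\begin{equation}\label{eq:speed}
\partial_t|p|=(w\circ\sigma)\cdot p,\qquad \ell'=\ell\int_I w\cdot T .
\end{equation}
Hence, for constant-coefficient and scale-invariant metrics respectively,
\begin{equation}\label{eq:length}
\big|\sqrt{\ell(t)}-\sqrt{\ell(0)}\big|^2\le \frac{E(c)}{4a_1},\qquad\qquad
\Big|\log\frac{\ell(t)}{\ell(0)}\Big|^2\le\frac{E(c)}{a_1}.
\end{equation}
In both cases $\max\ell$ and $\iint|w\circ\sigma|^2|p|=\int\ell\|w\|^2dt$ are bounded in terms of $E(c)$ and $\ell(0)$. In the scale-invariant case, a path of finite energy with $\ell(0)>0$ has $U=I$. In the constant-coefficient case a curve may shrink to a point, which then moves at no cost, in agreement with $A_0(0)=0$.

A \emph{shape graph} is a tuple $c=(c^1,\dots,c^K)$ of curves, called branches, whose endpoints satisfy the equalities prescribed by a fixed adjacency matrix, as in \cite{SBC}. Cycles, loops and several connected components are allowed. An admissible path of shape graphs is a tuple of admissible paths satisfying these equalities at every time. Its energy is $E(c)=\sum_kE(c^k)$.

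For $r>3/2$ we call a path \emph{regular} if each branch lies in $H^1(I,\Imm^r)$, where $\Imm^r$ is the set of $H^r$ curves with nowhere vanishing derivative. These are the paths used in \cite{SBC}. They are admissible by part (i) of the next lemma, which is proved in the appendix.

\begin{lemma}\label{lem:sob}
Let $b>1/2$.
\begin{enumerate}
\item[(i)] Let $\psi$ be an increasing bi-Lipschitz bijection of $I$. Composition with $\psi$ and with $\psi^{-1}$ is bounded on $H^a$ for $0\le a\le1$. If $\psi'\in H^b$, this holds for $0\le a\le b+1$. The bounds depend on $\psi$ only through its bi-Lipschitz constant and, in the second case, $\|\psi'\|_{H^b}$.
\item[(ii)] Let $W\in L^2(I,H^b)$ and let $p_0\in H^b$ vanish nowhere. Then the pointwise solution of $\partial_tp=W|p|$, $p(0)=p_0$, vanishes nowhere and belongs to $H^1(I,H^b)$.
\end{enumerate}
\end{lemma}

\section{The weighted matching problem}\label{sec:main}

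\subsection{The variational problem}
A shape graph $c$ with weights $\rho=(\rho^k)\in BV(I)^K$ defines a measure $\mu_{c,\rho}$ on $\R^d\times S^{d-1}$ by
\[
(\mu_{c,\rho}|\omega)=\sum_k\int_I\rho^k\,\omega(c^k,T^k\circ\sigma^k)\,|p^k|\,d\theta .
\]
We write $\|\rho\|_{TV}$ for the sum of the total variations of the $\rho^k$. The source $(c_0,\rho_0)$ is a weighted shape graph whose branches have positive length. By reparametrization invariance we take them to have constant speed. The target enters only through its varifold $\mu_1$, which may be any finite measure. We make two standing assumptions.
\begin{enumerate}
\item[(H1)] $\cH$ is a Hilbert space continuously embedded in $C_0(\R^d\times S^{d-1})$, and $\|\mu\|_\cV=\sup\{(\mu|\omega):\|\omega\|_\cH\le1\}$.
\item[(H2)] The function $f:\R\to[0,\infty]$ is lower semicontinuous, $f(x)/|x|\to\infty$ as $|x|\to\infty$, and $f$ is bounded on bounded subsets of $\{f<\infty\}$. The weights $\rho_0^k$ take values in $\{f<\infty\}$.
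\end{enumerate}
Assumption (H2) covers the double well $f(x)=8x^2(x-1)^2$ of \cite{SBC} and the hard constraints $\rho\in[0,1]$ or $\rho\in\{0,1\}$. Some control of the size of the weights is necessary, see Section~\ref{ssec:weights}.

\begin{framed}
\noindent A \emph{competitor} consists of an admissible path $c$ of shape graphs and of $\varrho,\delta\rho\in BV(I)^K$ such that, on each branch,
\begin{equation}\label{eq:init}
c(0)=c_0\circ\varphi,\qquad \varrho\,\varphi'=(\rho_0\circ\varphi)\,\varphi'\ \text{ a.e.},\qquad \|\varrho\|_{TV}\le\|\rho_0\|_{TV}
\end{equation}
for some absolutely continuous nondecreasing surjection $\varphi:I\to I$. Given $\alpha,\beta,\lambda>0$ and writing $\rho=\varrho+\delta\rho$, minimize
\begin{equation}\label{eq:J}
J=E(c)+\alpha\|\delta\rho\|_{TV}+\beta\sum_k\int_If(\rho^k)\,|p^k(1)|\,d\theta+\lambda\|\mu_{c(1),\rho}-\mu_1\|_\cV^2 .
\end{equation}
\end{framed}

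Here $\infty\cdot0=0$. Condition \eqref{eq:init} says that $(c(0),\varrho)$ is the weighted source, traversed with possible pauses. A competitor is \emph{regular} if its path is regular and $\varphi=\mathrm{id}$, so that $\varrho=\rho_0$. The problem of \cite{SBC} is the minimization of $J$ over regular competitors.

\subsection{Existence of minimizers}

\begin{theorem}\label{thm:main}
Let $r>1$, and let $G$ be a constant-coefficient or scale-invariant metric \eqref{eq:G}. Then $J$ attains its infimum over all competitors.

More precisely, for every sequence of competitors with bounded values $J_j$, there is a competitor with $J\le\liminf J_j$ whose final varifold is the weak-$*$ limit of a subsequence of the final varifolds. If all branch lengths along the sequence are at least $\eta>0$ at all times, the same is true of this competitor.
\end{theorem}

The heart of the proof is the following statement about one branch.

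\begin{proposition}\label{prop:closure}
Let $r>1$. Let $c_j$ be admissible paths of curves with bounded energy and $c_j(0)=c_0\circ\varphi_j$ as in \eqref{eq:init}. Assume that, for some constant $Z$,
\begin{equation}\label{eq:gauge}
\int_I|p_j(t,\theta)|\,dt\le Z\qquad\text{for all $j$ and a.e. }\theta .
\end{equation}
Then there are $p\in W^{1,1}(I,L^1)$, with associated $\ell,\sigma,T,U$, and $w\in L^2_{\rm loc}(U,H^{r-1})$ satisfying \eqref{eq:p}, such that along a subsequence:
\begin{enumerate}
\item[(i)] $p_j(t)\wto p(t)$ and $|p_j(t)|\wto|p(t)|$ in $L^2(I)$ for every $t$, and their primitives in $\theta$ converge uniformly on $I^2$;
\item[(ii)] $w_j\wto w$ in $L^2(U',H^{r-1})$ for every compact interval $U'\subset U$;
\item[(iii)] $T_j(t)\to T(t)$ strongly in $L^2(I)$ for every $t\in U$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: weak limits.} By \eqref{eq:p}, \eqref{eq:gauge} and the Cauchy--Schwarz inequality,
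\[
\sup_t|p_j(t,\theta)|\le Z+\int_I|\partial_tp_j|\,dt\le Z+Z^{1/2}\Big(\int|w_j\circ\sigma_j|^2|p_j|\,dt\Big)^{1/2}.
\]
Thus $p_j(t)$ is bounded in $L^2(I)$, uniformly in $j$ and $t$. H\"older's inequality then gives
\[
\iint|\partial_tp_j|^{4/3}\le\Big(\iint|w_j\circ\sigma_j|^2|p_j|\Big)^{2/3}\Big(\iint|p_j|^2\Big)^{1/3}\le C,
\]
and the same bound holds for $\partial_t|p_j|$. Extract a subsequence along which $p_j(0)$ and $|p_j(0)|$ converge weakly in $L^2(I)$ and the two time derivatives converge weakly in $L^{4/3}(I^2)$. We obtain $p,v\in W^{1,4/3}(I,L^{4/3})$ with
\[
p_j(t)\wto p(t),\qquad|p_j(t)|\wto v(t)\qquad\text{in $L^2(I)$ for every }t .
\]
Clearly $|p|\le v$. The primitives in $\theta$ are equicontinuous on $I^2$, so they converge uniformly.

Until we know that $v=|p|$, define $\ell=\int_Iv$, $U=\{\ell>0\}$ and $\sigma=\ell^{-1}\int_0^\theta v$. Then $\ell_j\to\ell$ uniformly, and $\sigma_j\to\sigma$ on $U\times I$. On compact subsets of $U$ the coefficients $A_i(\ell_j)$ are eventually bounded below by a positive constant. A diagonal argument gives (ii).

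Fix $t\in U$. We have $\int_0^\theta p_j=\ell_j\int_0^{\sigma_j(\theta)}T_j$, so every weak $L^2$ cluster point $T(t)$ of $T_j(t)$ satisfies $\int_0^\theta p=\ell\int_0^{\sigma(\theta)}T$ for all $\theta$. Since $\sigma(t,\cdot)$ is onto, this determines $T(t)$. Hence, with no further extraction and by \eqref{eq:cov},
\begin{equation}\label{eq:T}
T_j(t)\wto T(t)\ \text{ in }L^2(I),\qquad p=(T\circ\sigma)\,v .
\end{equation}

\emph{Step 2: the limit system.} Fix $\theta\in I$ and $[t_1,t_2]\subset U$. By \eqref{eq:speed} and \eqref{eq:cov}, for large $j$,
\[
\int_0^\theta\big(|p_j(t_2)|-|p_j(t_1)|\big)=\int_{t_1}^{t_2}\langle w_j(t),g_j(t)\rangle_{L^2}\,dt,\qquad g_j(t)=\ell_j(t)\,\mathbf 1_{[0,\sigma_j(t,\theta)]}\,T_j(t).
\]
For each $t$, $g_j(t)$ converges weakly in $L^2$ to $g(t)=\ell\,\mathbf 1_{[0,\sigma(t,\theta)]}T(t)$. Because $r>1$, the embedding of $L^2$ into the dual $(H^{r-1})^*$ is compact, so $g_j(t)\to g(t)$ strongly in that dual. By dominated convergence, $g_j\to g$ strongly in $L^2([t_1,t_2],(H^{r-1})^*)$. Together with (ii) and \eqref{eq:T} this yields
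\[
\int_0^\theta\big(v(t_2)-v(t_1)\big)=\int_{t_1}^{t_2}\ell\int_0^{\sigma(t,\theta)}w\cdot T=\int_{t_1}^{t_2}\!\int_0^\theta(w\circ\sigma)\cdot p .
\]
The same argument applies to \eqref{eq:p}, with constant vectors in place of $T_j$. Therefore
\begin{equation}\label{eq:system}
\partial_tp=(w\circ\sigma)\,v,\qquad\partial_tv=(w\circ\sigma)\cdot p\qquad\text{a.e. on }U\times I .
\end{equation}

\emph{Step 3: conservation of the defect.} For a.e.\ $\theta$, the function $t\mapsto v^2-|p|^2$ is absolutely continuous on $I$, with derivative $2v\,\partial_tv-2p\cdot\partial_tp$. This vanishes a.e.\ on $U$ by \eqref{eq:system}, and a.e.\ outside $U$ because $v$ and $p$ vanish there. So $v^2-|p|^2$ is independent of $t$. At $t=0$, all the $T_j(0)$ equal the unit tangent of $c_0$, and \eqref{eq:T} gives $v(0)=|p(0)|$. We conclude that $v=|p|$ at all times. This proves (i) and \eqref{eq:p}. By \eqref{eq:T} it also gives $|T(t)|=1$ a.e.\ for $t\in U$. Weak convergence and convergence of the norms now give (iii).
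\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constant path with $\delta\rho=0$ has $J<\infty$, so it suffices to prove the second statement. Let $(c_j,\varrho_j,\delta\rho_j)$ be the sequence. We may assume that $J_j$ converges, and we extract subsequences without mention.

\emph{Step 1: choice of parametrization.} On each branch put
\[
\psi_j(\theta)=Z_j^{-1}\int_0^\theta\Big(1+\int_I|p_j|\,dt\Big),\qquad Z_j=1+\int_I\ell_j\,dt .
\]
This is an absolutely continuous homeomorphism of $I$ with Lipschitz inverse. Composing $c_j,\varrho_j,\delta\rho_j$ with $\psi_j^{-1}$ gives a competitor with the same value of $J$, the same lengths and the same final varifold. It satisfies \eqref{eq:gauge} with $Z=\sup Z_j$, which is finite by \eqref{eq:length}. Apply Proposition~\ref{prop:closure} to every branch.

\emph{Step 2: positions.} Consider one connected component of the graph. Let $L(t)$ be the sum of the limit lengths of its branches, and let $x_j(t)$ be the position of one of its vertices. For each of its branches, $c_j^k(t,\theta)-x_j(t)$ is a fixed signed sum of primitives of the $p^l_j$. These differences converge uniformly. Their time derivatives are bounded in $L^2(I)$, because $|\partial_t\int_0^\theta p_j^l|\le\ell_j^l\|w_j^l\|$. Near a time where $L>0$, some branch $k$ has length bounded below, and
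\[
|\partial_tc_j^k(t,0)|\le\|\hat h_j^k\|+\ell_j^k\|w_j^k\| .
\]
Hence $x_j'$ is eventually bounded in $L^2$ on each compact subinterval of $\{L>0\}$.

We may assume that $x_j(1)$ either converges or tends to infinity. Let $V$ be the maximal interval of $\{L>0\}$ containing $0$, together with the one containing $1$ if $L(1)>0$ and $x_j(1)$ converges. Then $x_j$ converges weakly in $H^1_{\rm loc}(V)$. For the branches of this component, define $c^k(t)=\lim_jc_j^k(t)$ for $t\in V$, and $c^k(t)\equiv0$ for $t\notin V$. Since $p^k$ vanishes on the boundary of $V$ in $I$, we have $\mathbf 1_Vp^k\in W^{1,1}(I,L^1)$. Doing this for every component gives an admissible path of shape graphs. If the lengths along the sequence are at least $\eta$, then $V=I$ and the limit has the same bound.

On compact subintervals of $V\cap\{\ell^k>0\}$, the coefficients $A_i(\ell_j^k)$ converge uniformly, while $w_j^k$ and $\hat h_j^k$ converge weakly to $w^k$ and $\hat h^k$. The squared seminorms in \eqref{eq:G} are weakly lower semicontinuous. Exhausting $V\cap\{\ell^k>0\}$ by finite unions of such intervals, we get $E(c)\le\liminf E(c_j)$.

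\emph{Step 3: the initial condition.} From now on we omit the branch index. We have $\varphi_j=\sigma_j(0,\cdot)\to\varphi:=\sigma(0,\cdot)$ uniformly and $\varphi_j'\wto\varphi'$ in $L^2$. In particular $c(0)=c_0\circ\varphi$. By \eqref{eq:init} the $\varrho_j$ are bounded in $L^\infty$ and in $BV$, so they converge a.e.\ to some $\varrho$ with $\|\varrho\|_{TV}\le\|\rho_0\|_{TV}$. Passing to the limit in $\int_0^\theta\varrho_j\varphi_j'=\int_0^{\varphi_j(\theta)}\rho_0$ gives \eqref{eq:init}.

\emph{Step 4: the final weights.} By (H2), for every $\varepsilon>0$ there is $C_\varepsilon$ with $|x|\le\varepsilon f(x)+C_\varepsilon$. Thus
\begin{equation}\label{eq:mass}
\int_I|\rho_j|\,|p_j(1)|\le\varepsilon J_j/\beta+C_\varepsilon\,\ell_j(1).
\end{equation}
Suppose first that the branch $c(1)$ has length zero. Then either $\ell_j(1)\to0$, or $c_j(1)$ leaves every compact set. In both cases \eqref{eq:mass} shows that its varifolds converge weakly-$*$ to zero. We put $\delta\rho=0$, and the branch contributes nothing to the two weight penalties.

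Otherwise $\ell_j(1)$ is bounded below and $c_j(1)\to c(1)$ uniformly. By \eqref{eq:mass}, $\operatorname{ess\,inf}|\rho_j|$ is bounded. Since $\|\rho_j\|_{TV}$ is bounded too, so is $\|\rho_j\|_\infty$. Hence $\delta\rho_j\to\delta\rho$ and $\rho_j\to\rho$ a.e.\ and in $L^2$, with $\|\delta\rho\|_{TV}\le\liminf\|\delta\rho_j\|_{TV}$. For bounded continuous $\tilde f$, Proposition~\ref{prop:closure}(i) gives $\int\tilde f(\rho_j)|p_j(1)|\to\int\tilde f(\rho)|p(1)|$. As $f$ is an increasing limit of nonnegative functions of this kind, the third term of \eqref{eq:J} is lower semicontinuous.

Finally let $\omega\in C_0(\R^d\times S^{d-1})$. At $t=1$ the functions $\omega(c_j,T_j\circ\sigma_j)|p_j|$ are bounded in $L^2$, and their primitives are
\[
\ell_j\int_0^{\sigma_j(\theta)}\omega\Big(c_j(1,0)+\ell_j\int_0^xT_j,\ T_j(x)\Big)\,dx .
\]
By Proposition~\ref{prop:closure}(iii) these converge to the primitive of $\omega(c,T\circ\sigma)|p|$. So the functions converge weakly in $L^2$, and we may pair them with $\rho_j$. Summing over the branches, the final varifolds converge weakly-$*$ to $\mu_{c(1),\rho}$. By (H1), $\|\cdot\|_\cV$ is weakly-$*$ lower semicontinuous. Thus $J\le\lim J_j$.
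\end{proof}

\begin{remark}
The same proof applies when $\delta\rho=0$ is imposed. Steps 1--3 also cover exact matching: if every $c_j(1)$ is a reparametrization, with possible pauses, of one shape graph with branches of positive length, then so is $c(1)$. For every $r>1$, two such graphs that are joined by an admissible path of finite energy are therefore joined by one of least energy.
\end{remark}

\section{Minimizers among immersed paths}\label{sec:regular}

In this section $r>3/2$, and the branches of $c_0$ belong to $\Imm^r$. By Lemma~\ref{lem:sob}(i), this is not affected by the normalization to constant speed.

\subsection{Scale-invariant metrics}

\begin{theorem}\label{thm:SI}
For a scale-invariant metric of any real order $r>3/2$, the minimum in Theorem~\ref{thm:main} is attained by a regular competitor.
\end{theorem}

By \eqref{eq:length}, this follows from Theorem~\ref{thm:main} and the next lemma, which holds for both types of metric.

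\begin{lemma}\label{lem:reg}
If a competitor has $J<\infty$ and no branch length vanishes at any time, then there is a regular competitor whose value of $J$ is no larger. If $\varphi=\mathrm{id}$, the given path is itself regular.
\end{lemma}

\begin{proof}
We work on one branch. Since $r-1>1/2$, the number $M=\int_I\|w(t)\|_\infty dt$ is finite. By \eqref{eq:speed},
\[
e^{-M}|p(0,\theta)|\le|p(t,\theta)|\le e^M|p(0,\theta)| .
\]
The increments of $\sigma(t,\cdot)$ and of $\varphi$ are therefore comparable. So $\sigma=\psi\circ\varphi$, where the maps $\psi(t,\cdot)$ are uniformly bi-Lipschitz. Put $\tilde c(t,x)=c(t,0)+\ell\int_0^{\psi(t,x)}T$. Then $c=\tilde c\circ\varphi$ and $\tilde c(0)=c_0$, and $\psi$ is the normalized arc length of $\tilde c$. Since $\varphi$ is onto, $\partial_t\tilde c=\hat h\circ\psi$. Differentiating in $x$ gives
\[
\partial_t\tilde p=(w\circ\psi)\,|\tilde p| .
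\]
So $\tilde c$ is admissible, with the same energy and the same endpoint trajectories as $c$.

Let $b=\min(1,r-1)$. Lemma~\ref{lem:sob} gives first $w\circ\psi\in L^2(I,H^b)$ and then $\tilde p\in H^1(I,H^b)$, with $\tilde p$ nowhere zero. Hence $\partial_x\psi=|\tilde p|/\ell$ is bounded in $H^b$, and the argument can be repeated with $\min(b+1,r-1)$ in place of $b$. After finitely many steps we find that $\tilde c$ is regular.

Choose a representative of $\delta\rho$ whose pointwise variation is $\|\delta\rho\|_{TV}$, and compose it with an increasing right inverse of $\varphi$. The resulting function $\widetilde{\delta\rho}$ has no larger variation, and $(\rho_0+\widetilde{\delta\rho})\circ\varphi=\rho$ a.e.\ on $\{\varphi'>0\}$. Since $p(1)=0$ a.e.\ outside this set, the last two terms of \eqref{eq:J} are unchanged.
\end{proof}

\begin{remark}
In \cite{SBC} the third term of \eqref{eq:J} is a general functional $\tilde F(c(1),\delta\rho)$. In the scale-invariant case, the proof of Lemma~\ref{lem:reg} bounds a regular path in $H^1(I,H^r)$ in terms of $c_0$ and its energy. A regular minimizing sequence thus satisfies \eqref{eq:gauge} without reparametrization, and its final curves subconverge in $C^1$. Regular minimizers therefore exist for any $\tilde F$ that is bounded below and lower semicontinuous under joint $C^1$ convergence of curves and a.e.\ convergence of weights, provided some minimizing sequence has bounded weights.
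\end{remark}

\subsection{Constant-coefficient metrics}
The experiments in \cite{SBC} use $(a_0,a_1,a_2)=(0.1,1,10^{-5})$, which motivates the regime in which the first-order term dominates. The next theorem allows the minimal value of $J$ to be far larger than the energy needed to collapse a branch.

\begin{theorem}\label{thm:CC}
Let $r>3/2$, and assume that $\cH$ embeds continuously in $C_0^1(\R^d\times S^{d-1})$. Fix the source, the target, $f,\alpha,\beta,\lambda,\cO$ and $a_1$. There is $a_*>0$ such that, for every constant-coefficient metric with $a_i\le a_*$ for all $i\ne1$, the infimum of $J$ over regular competitors is attained.
\end{theorem}

Let $J_1\le J$ be the functional obtained by keeping only the first-order part $a_1\sum_k\iint|\partial_tp^k|^2/|p^k|$ of the energy. It need not have a minimizer, but its almost minimizers have no short branches.

\begin{lemma}\label{lem:buckle}
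Under the assumptions of Theorem~\ref{thm:CC}, for every $B>0$ there is $\eta\in(0,1)$ with the following property. If a regular competitor has $J_1\le B$ and some branch has length less than $\eta$ at some time, then another regular competitor has a value of $J_1$ smaller by at least $\eta$.
\end{lemma}

\begin{proof}
Constants $C$ depend only on $B$ and the fixed data. We modify only the short branch, keeping its endpoint trajectories, and omit its index. Let $\ell_0=|p(0,\cdot)|$ be its initial length.

\emph{Step 1: reduction to bounded weights.} We have $\|\rho\|_{TV}\le C$, and $Q=\int|\rho||p(1)|\le C$ by \eqref{eq:mass}. Suppose $\|\rho\|_\infty>\Lambda$ with $\Lambda$ large. Then $|\rho|\ge\Lambda-C\ge1$ a.e., so $\ell(1)\le Q$. Replacing $\delta\rho$ by $0$ changes $J_1$ by at most
\[
CQ-\beta Q\inf_{|x|\ge\Lambda-C}f(x)/|x| ,
\]
which is negative for a suitable constant $\Lambda$. We may thus assume $|\rho|\le C$, and then $f(\rho)\le C$ a.e.\ by (H2).

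\emph{Step 2: a buckled family.} Let $0<m\le\ell_0/4$. A bar will denote the mean over an auxiliary variable $z\in\R/\mathbb Z$. For $0\le\delta\le1$, the mean of $(1+\delta^2\cos^22\pi z)^{1/2}$ is at least $1+\delta^2/6$. So there is $\delta\in(0,2m/\ell_0]$ for which this mean equals $(1+m^2/\ell_0^2)^{1/2}$. Choose a unit normal field $\nu\in H^{r-1}$ along $c_0$, by smoothing a continuous one, projecting and normalizing. Extend the path of graphs to $t\in[-\delta,0]$ by keeping it at rest.

Put $v=(|p|^2+m^2)^{1/2}$ and $W=\partial_tp/v\in L^2(I,H^{r-1})$. Define a continuous, nowhere vanishing function $P(t,\theta,z)$ by
\[
P=c_0'+(t+\delta)\,\ell_0\cos(2\pi z)\,\nu\quad(-\delta\le t\le0),\qquad\partial_tP=W|P|\quad(0\le t\le1).
\]
For $t\le0$ we have $\overline P=p$. For $t\ge0$, both $(\overline P,\overline{|P|})$ and $(p,v)$ solve the linear system $\partial_t\xi=W\zeta$, $\partial_t\zeta=W\cdot\xi$. They agree at $t=0$ by the choice of $\delta$. Hence
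\begin{equation}\label{eq:means}
\overline P=p,\qquad\overline{|P|}=v,\qquad\overline{|\partial_tP|^2/|P|}=|\partial_tp|^2/v\qquad(t\ge0).
\end{equation}
For $t\le0$ we have $|\partial_tP|^2/|P|\le\ell_0$. At $t=1$, \eqref{eq:means} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:close}
0\le v-|p|\le m,\qquad\overline{|P|\,\Big|\frac P{|P|}-\frac p{|p|}\Big|}\le\sqrt{2v(v-|p|)}\le\sqrt2\,m .
\end{equation}

\emph{Step 3: realization by immersions.} For $N\in\mathbb N$ let
\[
p_N(t,\theta)=P(t,\theta,N\theta),\qquad e_N(t)=\int_I(p-p_N)\,d\theta,\qquad c_N(t,\theta)=c(t,0)+\int_0^\theta(p_N+e_N).
\]
By Lemma~\ref{lem:sob}(ii), $p_N\in H^1([-\delta,1],H^{r-1})$. Recall that $\int_Ig(\theta)F(\theta,N\theta)\,d\theta\to\int_Ig\overline F$ when $g\in L^1$ and $F$ is continuous and periodic in its second variable. Also, $\sup_{\theta,z}|\partial_tP|$ is square integrable in $t$. Dominated convergence thus gives $e_N\to0$ in $H^1([-\delta,1])$. For large $N$, $c_N$ is a path of $H^r$ immersions starting at $c_0$, with the same endpoint trajectories as $c$. Its first-order energy converges to $a_1\iint\overline{|\partial_tP|^2/|P|}$.

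We keep the weight $\rho$. The curves $c_N(1)$ converge uniformly to $c(1)$, and their varifolds converge weakly to
\[
\omega\mapsto\int_I\rho\;\overline{\omega(c(1),P/|P|)\,|P|}\,d\theta .
\]
The convergence also holds in $\|\cdot\|_\cV$, since the unit ball of $\cH$ is bounded and equicontinuous and the supports stay bounded. By \eqref{eq:close} and the embedding in $C^1_0$, the limit is within $Cm$ of the original varifold. The third term of \eqref{eq:J} increases in the limit by $\beta\int f(\rho)(v-|p|)\le Cm$. Rescaling $[-\delta,1]$ to $I$ multiplies the energy of the graph by $1+\delta$. For the resulting regular competitors we obtain
\begin{equation}\label{eq:gain}
\limsup_{N\to\infty}J_1(c_N)\le J_1(c)+C_0m-a_1\iint_{I^2}\frac{|\partial_tp|^2}{|p|}\Big(1-\frac{|p|}v\Big),
\end{equation}
where $C_0$ depends only on $B$ and the data.

\emph{Step 4: choice of $m$.} Choose an integer $n$ with $a_1n/16\ge C_0+1$. Let $m_0=\frac14\min(1,\min_k\ell^k(0))$, $m_i=4^{-i}m_0$ and $\eta=m_n/2$. The sets
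\[
S_i=\{(t,\theta)\in I^2:m_{i+1}<|p|<m_i\},\qquad0\le i<n,
\]
are disjoint, so one of them has area at most $1/n$. Fix that $i$. If $\ell(t_*)<\eta$, then $|p(t_*,\theta)|<m_n$ on a set of $\theta$ of measure at least $1/2$. For these $\theta$ the speed crosses the whole interval $(m_{i+1},m_i)$, so
\[
\int_I\mathbf 1_{S_i}\,|\partial_tp|\,|p|^{-1/2}\,dt\ge2\sqrt{m_i}-2\sqrt{m_{i+1}}=\sqrt{m_i}.
\]
Integrating in $\theta$ and using the Cauchy--Schwarz inequality, we get $\iint_{S_i}|\partial_tp|^2/|p|\ge nm_i/4$. Take $m=m_i$. On $S_i$ we have $1-|p|/v>1/4$, so the right side of \eqref{eq:gain} is at most $J_1(c)-m_i$. Since $m_i>\eta$, a large $N$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CC}]
Let $j_1$ be the infimum of $J_1$ over regular competitors, and take $\eta$ from Lemma~\ref{lem:buckle} with $B=j_1+1$. Fix a regular competitor with $J_1<j_1+\eta/2$. If $a_*$ is small enough, it has $J<j_1+\eta$. A minimizing sequence of regular competitors for $J$ then eventually satisfies $J_1<j_1+\eta$. By Lemma~\ref{lem:buckle}, all its branch lengths are then at least $\eta$. Theorem~\ref{thm:main} and Lemma~\ref{lem:reg} provide a regular minimizer.
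\end{proof}

\section{Limitations of the existence theory}\label{sec:limits}

In the examples below the source is a single open segment with $\rho_0=1$. In the first two, $f$ is any function satisfying (H2) with $f(1)=0$ and $f=\infty$ outside $[0,1]$. This includes fixed weights and binary weights.

\subsection{Metrics of order one}

\begin{theorem}\label{thm:one}
Let $d=2$ and $r=1$, and let $G$ be of either type, with any $a_0,a_1>0$. There are a target made of two weighted segments, a number $\lambda>0$ and a smooth positive definite kernel $e^{-|x-y|^2}\Phi(u\cdot u')$ for which $J$ has no minimizer among all competitors.
\end{theorem}

\begin{proof}
Let $c_0(\theta)=(\theta,0)$. For an integer $N\equiv2\pmod4$ define
\[
\Phi(\cos\phi)=2+\cos N\phi+e^{\cos\phi-1}.
\]
This is a sum of positive definite kernels on $S^1$, and $1\le\Phi\le4$. The target consists of two copies of $\{0\}\times[-1,1]$ with opposite orientations and weight $M\ge1$. Writing $u=(\cos\phi,\sin\phi)$, we have $\langle\mu,\mu_1\rangle_\cV=M\int g(x)q(u)\,d\mu$, where
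\[
g(x)=e^{-x_1^2}\int_{-1}^1e^{-(x_2-y)^2}dy\le2,\qquad q(u)=4-2\cos N\phi+\tfrac2e\cosh(\sin\phi)\in[2,8].
\]
Set $\lambda=a_1/(100M^2)$. The constant path has $J\le4\lambda(1+4M)^2\le a_1$. By \eqref{eq:length}, every competitor with $J\le a_1$ has $\frac14\le\ell\le3$. Since $|\partial_tc|\le\|\hat h\|+\ell\|w\|$, it stays in a disc about the origin whose radius depends only on $a_0$ and $a_1$. As a function of $x_2$, $g$ is even, decreases strictly for $x_2>0$, and has a nondegenerate maximum at $0$. So there is $\kappa\in(0,2]$, independent of $M$ and $N$, such that on this disc
\[
g(x)\ge\kappa,\qquad g(x_1,0)-g(x)\ge\kappa x_2^2 .
\]
Fix $M=6/\kappa$. Suppose that a minimizer exists, with path $c=(X,Y)$ and final varifold $\mu$. This is a positive measure of mass $|\mu|\le3$.

\emph{The minimizer is horizontal.} Let $\varepsilon_n(\theta)=\operatorname{sign}\sin(2\pi n\theta)$, and replace $Y$ by $Y_n=\int_0^\theta\varepsilon_n\,\partial_\theta Y$, keeping the weights. This preserves the initial curve, $|p|$ and $|w|$. The new path is admissible, since for $r=1$ the field $w$ need only be square integrable. We have $Y_n(1)\to0$ uniformly. For a.e.\ $t$ we also have $\partial_tY_n\to0$, with $|\partial_tY_n|\le\ell\|w\|$. So the energies converge to $E(c)-\int A_0(\ell)\|\hat h_2\|^2dt$.

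The final varifolds converge in $\|\cdot\|_\cV$ to $\frac12(\mu_++\mu_-)$, where $\mu_\pm$ is the image of $\mu$ under $(x,u)\mapsto((x_1,0),(u_1,\pm u_2))$. Now
\begin{gather*}
\|\mu_\pm\|_\cV^2-\|\mu\|_\cV^2\le4\iint(x_2-y_2)^2\,d\mu\,d\mu\le24\int x_2^2\,d\mu,\\
2\langle\mu_\pm-\mu,\mu_1\rangle_\cV\ge4M\kappa\int x_2^2\,d\mu=24\int x_2^2\,d\mu .
\end{gather*}
By convexity, the fidelity term does not increase in the limit. Minimality forces $\hat h_2=0$, and hence $Y\equiv0$.

\emph{A horizontal path can be improved.} Comparison with the constant path gives $-2M\int gq\,d\mu\le4-4M\kappa$. Thus $\int gq\,d\mu\ge\kappa$ and $|\mu|\ge\kappa/16$. Rotate $c(t)$ about the origin by the angle $\pi t/N$. The energy changes by at most $C/N$, with $C$ independent of $N$. The weight penalties and $\|\mu\|_\cV$ do not change. The final tangents had angle $0$ or $\pi$, so $q$ increases by at least $4$, while $g$ changes by at most $C/N$. Hence $J$ changes by at most
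\[
C/N-2\lambda M(4\kappa-C/N)\,|\mu| .
\]
This is negative if $N$ was chosen large enough, a contradiction.
\end{proof}

\subsection{Distant targets}
With constant coefficients, a curve can travel cheaply by shrinking first \cite{BMM,GM}. The geometry resembles that of the cone underlying the Hellinger--Kantorovich distance \cite{LMS}, where shortest paths between distant points pass through the apex. The following example shows that Theorem~\ref{thm:SI} is false for these metrics.

\begin{proposition}\label{prop:far}
For every constant-coefficient metric with $\cO=\{0,1,2\}$, there are a source segment, a target segment, $\lambda>0$ and a space $\cH\subset C^1_0$ for which the infimum of $J$ over regular competitors is not attained.
\end{proposition}

\begin{proof}
\emph{The cost of changing length.} Let $\bar h=\int_I\hat h$, and let $Sw$ be the primitive of $w$ with mean zero. Then
\[
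G_c(h,h)=a_0\ell|\bar h|^2+a_1\ell\,Q_\ell(w),\qquad Q_\ell(w)=\|w\|^2+\frac{a_2}{a_1\ell^2}\|w'\|^2+\frac{a_0\ell^2}{a_1}\|Sw\|^2 .
\]
Let $g_x$ represent evaluation at $x$ for the inner product $Q_\ell$ on scalar $H^1$ functions. For $\ell\le1$,
\[
|Q_\ell(g_x-1,w)|=\Big|w(x)-\int_Iw-\frac{a_0\ell^2}{a_1}\langle S1,Sw\rangle\Big|\le C\ell\,Q_\ell(w)^{1/2}.
\]
Hence $\|g_x-1\|_\infty\le C\ell$. Fix $\ell_*\le1$ such that $\frac12\le g_x\le2$ for all $x$ and all $\ell\le\ell_*$, and put $\gamma(\ell)=\iint g_x(y)\,dx\,dy$. For vector-valued $w$ and $|T|=1$,
\[
\Big(\int_Iw\cdot T\Big)^2\le Q_\ell(w)\iint g_x(y)\,T(x)\cdot T(y)\,dx\,dy\le\gamma(\ell)\,Q_\ell(w).
\]
Equality holds if $T=e_1$ and $w$ is a multiple of $u_\ell e_1$, where $u_\ell=\gamma(\ell)^{-1}\int_Ig_x\,dx$. Define $R(\ell)=\int_0^\ell(a_1/(l\gamma(l)))^{1/2}dl$, so that $0<R(\ell)^2\le8a_1\ell$. By \eqref{eq:speed}, along any regular path with $\ell\le\ell_*$,
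\begin{equation}\label{eq:cone}
G_c(\partial_tc,\partial_tc)\ge\Big(\frac{d}{dt}R(\ell)\Big)^2+\frac{a_0}{8a_1}R(\ell)^2|\bar h|^2 .
\end{equation}

Conversely, let $\ell(t)\in(0,\ell_*]$ be smooth. Let $\psi$ be the flow of $\partial_t\psi=(\ell'/\ell)(\int_0^\psi u_\ell-\psi)$, which fixes $0$ and $1$. Consider $c=x(t)+\ell\psi e_1$, with $x(t)$ chosen so that $\bar h=0$. This path has $w=(\ell'/\ell)u_\ell e_1$. It is regular by Lemma~\ref{lem:reg}, and its speed is exactly $|\frac d{dt}R(\ell)|$.

\emph{The data.} Let $\ell_0=\ell_*/16$, $c_0(\theta)=\ell_0\theta e_1$ and $\lambda>32a_1/\ell_0$. The target is $c_0+De_1$ with weight one, where $D$ is large. The kernel is $\chi(x)\chi(y)$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on the ball $B(De_1,2)$, and $\chi=0$ outside $B(De_1,3)$. The fidelity term is then $\lambda(m-\ell_0)^2$, with $m=\int\chi(c(1))\rho\,|p(1)|\le\ell(1)$. Put
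\[
j_*=\min_{0\le m\le\ell_0}\big[(R(\ell_0)+R(m))^2+\lambda(m-\ell_0)^2\big]\le32a_1\ell_0<\lambda\ell_0^2 .
\]
The minimum is attained at some $m>0$. Using the straight paths above, shrink $c_0$ to length $\varepsilon$, translate it, and let it grow to length $m$ inside $B(De_1,2)$. The translation has length $O(\sqrt\varepsilon)$. Traversing these paths at constant speed shows that the regular infimum is at most $j_*$.

\emph{Non-attainment.} Suppose a regular competitor has $J\le j_*$. By \eqref{eq:length}, $\ell\le\ell_*$ throughout. Moreover $m>0$, so $c(1)$ meets $B(De_1,3)$. Since $|\partial_tc|\le|\bar h|+\ell\|w\|$, we get $\int_I|\bar h|\,dt\ge D-C$, with $C$ independent of $D$. For large $D$ there is thus a function $\vartheta$ with $\vartheta(0)=0$, $\vartheta(1)=\pi$ and $0\le\vartheta'\le(a_0/8a_1)^{1/2}|\bar h|$. The plane curve $R(\ell)e^{i\vartheta}$ joins $R(\ell_0)$ to $-R(\ell(1))$ and avoids the origin, so it is strictly longer than the segment between these points. By \eqref{eq:cone},
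\[
E(c)>\big(R(\ell_0)+R(\ell(1))\big)^2\ge\big(R(\ell_0)+R(\min(m,\ell_0))\big)^2 .
\]
This gives $J>j_*$, a contradiction.
\end{proof}

\begin{remark}
Shrinking, translating and reversing the shrinking, the same argument shows that $c_0$ and $c_0+De_1$ are at distance $2R(\ell_0)$ in $\Imm^2$ and that no path realizes this distance. The possibility that minimizing geodesics always exist for these metrics was left open in \cite[Section 1.3]{BMM}.
\end{remark}

\subsection{Unbounded weights}\label{ssec:weights}
The total variation does not control constants, so the compactness argument for the weights in \cite{SBC} needs an additional bound. Without one, existence can fail even for scale-invariant metrics of order two. Take $f=0$ and the kernel $\chi(x)\chi(y)$, where $\chi\ge0$ is smooth and is positive exactly on an open ball. Let the target be a segment inside the ball, with weight one, and let the source be a segment tangent to the ball. An arbitrarily small translation and a large constant weight make the fidelity term vanish, so $\inf J=0$. But a path of zero energy does not move, and its fidelity term is positive.

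\section{Conclusion and outlook}
The weighted shape graph matching problem has a solution for every order $r>1$, whether or not the metric is complete, and it can fail to have one at $r=1$. Immersed solutions exist for $r>3/2$ under the assumptions of Theorem~\ref{thm:SI} or Theorem~\ref{thm:CC}.

Two questions are not settled here. First, Theorem~\ref{thm:main} applies to minimizing sequences of immersed paths and shows that their final varifolds subconverge to that of a weighted shape graph. However, outside the setting of Theorem~\ref{thm:SI} we have not shown that the infimum over immersed paths equals the minimum over all admissible paths. Second, the constant $a_*$ in Theorem~\ref{thm:CC} is not explicit, so the theorem does not certify a particular numerical choice of coefficients. We do not know whether, for arbitrary constant coefficients, the collapse of an entire connected component is the only obstruction to an immersed minimizer.

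\appendix
\section{Proof of Lemma~\ref{lem:sob}}
We use two standard facts for $b>1/2$, see \cite[Chapters 4 and 5]{RS}. First, multiplication $H^b\times H^a\to H^a$ is bounded for $0\le a\le b$. Second, for smooth $F$ the map $p\mapsto F(p)$ is Lipschitz on bounded subsets of $H^b$, and $\|F(p)\|_{H^b}\le C(1+\|p\|_{H^b})$, where $C$ depends only on $F$, $b$ and $\|p\|_\infty$.

(i) For $0\le a\le1$ the claim follows by a change of variables in the seminorms. For $1<a\le b+1$ we use
\[
(w\circ\psi)'=(w'\circ\psi)\,\psi',\qquad(w\circ\psi^{-1})'=(w'/\psi')\circ\psi^{-1}.
\]
Both $\psi'$ and $1/\psi'$ lie in $H^b$ and are therefore multipliers of $H^{a-1}$. So the claim for $a$ follows from the claim for $a-1$.

(ii) Let $M=\int_I\|W\|_\infty dt$. The pointwise solution is unique and satisfies $e^{-M}|p_0|\le|p|\le e^M|p_0|$. Choose a smooth compactly supported $F$ with $F(\xi)=|\xi|$ on an annulus containing all these values. By the two facts above, the equation $\partial_tp=WF(p)$ has a local solution in $H^b$, and
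\[
\|\partial_tp\|_{H^b}\le C\|W\|_{H^b}(1+\|p\|_{H^b}).
\]
By Gr\"onwall's inequality this solution extends to $I$ and lies in $H^1(I,H^b)$. Its norm is bounded in terms of $p_0$ and $\|W\|_{L^2(I,H^b)}$. By pointwise uniqueness it is the given solution. \qed

\end{document}
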